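\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sd}[1]{\left\Vert #1\right\Vert_{\mu}}

\title{Sharp generalization bounds for Hamiltonian algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a hypothesis with loss in $[0,1]$ is drawn from a distribution whose Hamiltonian
changes by at most $c$ when one of $n$ iid examples is replaced. We show that its generalization
gap is at most $\tanh(c/4)+8\sqrt{\ln(1/\delta)/n}$ with probability $1-\delta$. The Gibbs
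algorithm attains the first term for every $c$. Earlier bounds have $c$ or $c/2$ in its place.
We also find the sharp relation between training and test error, the best leading constant for
subgaussian Hamiltonians, and the order of the confidence term for Gaussian randomizations of
stable algorithms.
\end{abstract}

\section{Introduction}

Let $\X=(X_1,\dots,X_n)\sim\mu^n$ be a sample from a space $\cX$, let $\cH$ be a class of loss
functions on $\cX$, and let a learner draw a single $h\in\cH$ from a probability measure $Q_\X$
which depends on the sample. We are interested in the largest values which the generalization gap
\[
\Delta(h,\X)=\E[h(X)]-\frac1n\sum_{k=1}^n h(X_k)
\]
can take with probability $\delta$, under the joint law of $\X$ and $h$.

Maurer \cite{M24} studied this question for Hamiltonian algorithms,
$dQ_\X(h)\propto e^{H(h,\X)}d\pi(h)$. His Theorem 3.4 assumes losses in $[0,1]$ and a Hamiltonian
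$H$ which changes by at most $c$ when one example is replaced. It concludes that with probability
at least $1-\delta$
\begin{equation}\label{eq:maurer}
\Delta(h,\X)\le c+\sqrt{\frac{\ln(1/\delta)}{2n}}.
\end{equation}
The standard example is the Gibbs algorithm at inverse temperature $\beta$, for which $c=\beta/n$.

These algorithms are instances of the exponential mechanism and are $2c$-differentially private
(McSherry and Talwar \cite{MT07}). The work on generalization from privacy therefore applies, see
Dwork et al.\ \cite{D15}, Jung et al.\ \cite{J20} and Steinke et al.\ \cite{S23}. Recently Lampert
et al.\ \cite[Theorem 1]{L26} bounded the $\delta$-approximate max-information of an
$\epsilon$-private algorithm by $n\epsilon^2/8+\epsilon\sqrt{(n/2)\ln(1/\delta)}$. Together with
Hoeffding's inequality this gives
\begin{equation}\label{eq:privacy}
\Delta(h,\X)\le\frac c2+\sqrt{\frac{\ln(2/\delta)}{2n}},
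\end{equation}
whose first term agrees with the familiar bound $\beta/(2n)$ on the expected gap of the Gibbs
algorithm (see Xu and Raginsky \cite{XR17}). Privacy alone cannot give much more, because some
$2c$-private algorithms have a gap of $\tanh(c/2)$ (Section \ref{sec:gibbs}). For the Gibbs
algorithm there are also an exact information-theoretic formula for the expected gap (Aminian et
al.\ \cite{A21}) and low-temperature bounds which depend on the empirical loss landscape (Maurer
\cite{M25}, Maurer et al.\ \cite{MMP26}). The latter can be much smaller on benign data, but they
do not determine the worst case.

Our results are the following.

\begin{itemize}
\item Under the assumptions of (\ref{eq:maurer}), with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\Delta(h,\X)\le\tanh\frac c4+8\sqrt{\frac{\ln(1/\delta)}{n}}.
\end{equation}
The first term is optimal for every $c$. It is at most a quarter of the first term in
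(\ref{eq:maurer}) and half of that in (\ref{eq:privacy}), and it is always less than one.

\item Up to a correction of order $\sqrt{(1+c)\ln(n/\delta)/n}$ to the training error, the odds of
the test error are at most $e^c$ times the odds of the training error. This is optimal for every
value of the test error.

\item For subgaussian Hamiltonians we prove a hypothesis-dependent bound with the best leading
constant.

\item For Gaussian randomization of a stable algorithm, with ratio $\epsilon$ of sensitivity to
noise, we reduce the coefficient of $\ln(1/\delta)$ in the bound on $n\Delta^2$ from the order
$1+n\epsilon^2$ in \cite{R18,L26} to $1+\sqrt{n\epsilon^2}$, and show that the square root is
needed.
\end{itemize}

\section{Notation and Preliminaries}

We mostly use the notation of \cite{M24}. Thus $X\sim\mu$, $L(h)=\E[h(X)]$,
$\hat L(h,\x)=\frac1n\sum_k h(x_k)$ and $\Delta=L-\hat L$. Functions are jointly measurable, and
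$\delta\in(0,1)$. Unless something else is said, probabilities refer to $\X\sim\mu^n$ and
$h\sim Q_\X$. For bounded functions on $\cX$ we write $\langle f,g\rangle_\mu$ for the
\emph{covariance} and $\sd f$ for the \emph{standard deviation} under $\mu$. The oscillation of $f$
is $\sup f-\inf f$. A random variable $Y$ is $s$-subgaussian if
$\E e^{\lambda(Y-\E Y)}\le e^{\lambda^2s^2/2}$ for all real $\lambda$. We put
\[
\phi_c(u)=\frac{u}{u+e^c(1-u)}\qquad\text{and}\qquad m(s)=\frac{e^s-1}{s},\quad m(0)=1.
\]
The map $\phi_c$ divides the odds $u/(1-u)$ by $e^c$. The function $m$ is positive and increasing,
and $m(-s)\ge1/(1+s)$ for $s\ge0$. Appendix \ref{app:notation} lists the main symbols.

\subsection{Hamiltonian algorithms}

Let $\pi$ be a $\sigma$-finite measure on $\cH$. The algorithm $Q$ has Hamiltonian
$H:\cH\times\cX^n\to\R$ if
\[
dQ_\x(h)=\frac{e^{H(h,\x)}}{Z(\x)}\,d\pi(h),\qquad
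Z(\x)=\int e^{H(h,\x)}d\pi(h)\in(0,\infty).
\]
We say that $H$ has \emph{differences bounded by $c$} if $H(h,\x)-H(h,\x')\le c$ for all $h$ and
all $\x,\x'$ which differ in one coordinate. Integration over $h$ then shows that
$\ln Z(\x)-\ln Z(\x')\le c$ as well.

Two of our results concern arbitrary events. We say that $Q$ has the \emph{transfer property}
$T(M,\delta)$ if for every measurable $B\subseteq\cH\times\cX^n$
\[
\sup_{h\in\cH}\Pr_{\X}\{(h,\X)\in B\}\le e^{-M}\quad\Longrightarrow\quad
\Pr_{\X,\,h\sim Q_\X}\{(h,\X)\in B\}\le\delta.
\]
A tail bound for fixed hypotheses then yields a bound for the hypothesis drawn from $Q_\X$. For
example, with losses in $[0,1]$ Hoeffding's inequality gives $\Delta\le\sqrt{M/(2n)}$ with
probability at least $1-\delta$.

\section{Main results}\label{sec:main}

The bounds (\ref{eq:maurer}) and (\ref{eq:privacy}) both charge $c$ for the variation of $H$ and
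another $c$ for the variation of $\ln Z$. We will find that the variance of $\ln Z$ in one
coordinate actually enters the gap with a \emph{negative} sign. To exploit this in a tail bound we
average over a family of perturbed Hamiltonians.

Let $H$ have differences bounded by $c$. Let $f:\cH\times\cX\to\R$ be bounded, with every
$f(h,\cdot)$ of oscillation at most $1$, and put $F(h,\x)=\sum_kf(h,x_k)$. Given $\Lambda>0$ and
$0<\eta\le1/2$, set
\[
C=c+\Lambda,\qquad\theta=\eta\Lambda,\qquad\omega=4\eta C .
\]
For $t\in[0,\Lambda]$ the Hamiltonian $H_t=H+tF$ has differences bounded by $C$. Denote its
algorithm by $Q^t$ and its partition function by $Z_t$. Define
\[
w(t)=30\eta\left(\frac t\Lambda\right)^2\left(1-\frac t\Lambda\right)^2,\qquad
\Psi(\x)=\int_0^\Lambda w(t)\,\E_{h\sim Q^t_\x}[F(h,\x)]\,dt .
\]
All integrals in $t$ are over $[0,\Lambda]$ unless other limits are shown. The weight vanishes at
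both endpoints and satisfies
\begin{equation}\label{eq:weight}
0\le w\le1,\qquad\int w=\theta,\qquad\int|w'|=\frac{15\eta}{4},\qquad
\int\frac{w'^2}{w}=\frac{40\eta}{\Lambda}.
\end{equation}

A \emph{section} consists of an index $k$ and fixed values for all coordinates except the $k$-th.
In a section we regard $\Psi$, $Z_t$, $H_t(h,\cdot)$ and $Q^t$ as functions of the remaining
coordinate $y\in\cX$, and define
\[
p(y)=\frac{e^{\Psi(y)}}{\E e^{\Psi(X)}},\qquad\xi_t=\ln p-\ln Z_t,\qquad
g_t=\E\left[p(X)\,\E_{h\sim Q^t_X}[f(h,X)]\right].
\]
Note that the density $p$ does not depend on $t$.

\begin{proposition}\label{prop:main}
(i) If $\tau\in\R$ and $\int w(t)(g_t-\tau)\,dt\le0$ in every section, then
\[
\ln\E_\X\E_{h\sim Q_\X}\left[e^{\theta F(h,\X)}\right]\le n\theta\tau .
\]
(ii) In every section $\ln p$ has oscillation at most $\omega$, and for every bounded $u:\cX\to\R$
\[
\theta\sd p^2\le40\,\eta^2m(\omega)^2\int w(t)\sd{\xi_t-u}^2dt .
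\]
\end{proposition}

\begin{proof}
(i) Fix $\x$ and let $G(t)=\E_{h\sim Q^t_\x}[F(h,\x)]=\frac{d}{dt}\ln Z_t(\x)$. Since $G'$ is a
variance, $G$ is nondecreasing. Because $0\le w\le1$, the product
$(w(t)-1_{[0,\theta]}(t))(G(t)-G(\theta))$ is nonnegative. Integrating it and using $\int w=\theta$
gives
\[
\Psi(\x)\ge\int_0^\theta G(t)\,dt=\ln\E_{h\sim Q_\x}\left[e^{\theta F(h,\x)}\right].
\]
Let $\nu$ be the probability measure proportional to $e^\Psi\mu^n$. From $KL(\nu,\mu^n)\ge0$ we get
\[
\ln\E e^{\Psi(\X)}\le\E_{\x\sim\nu}\Psi(\x)
=\sum_{k=1}^n\E_{\x\sim\nu}\int w(t)\,\E_{h\sim Q^t_\x}[f(h,x_k)]\,dt .
\]
Under $\nu$ the conditional density of $x_k$ given the other coordinates is $p$. Each summand is
therefore an average of $\int w(t)g_t\,dt$ over sections, and so it is at most $\theta\tau$.

(ii) Integration by parts gives $\Psi=-\int w'(t)\ln Z_t\,dt$, whose oscillation in a section is at
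most $C\int|w'|\le\omega$. Since $\int w'=0$, we also have $\Psi=\int w'(t)(\xi_t-u)\,dt$. The
triangle and Cauchy--Schwarz inequalities and (\ref{eq:weight}) yield
\[
\sd\Psi^2\le\frac{40\eta}{\Lambda}\int w(t)\sd{\xi_t-u}^2dt .
\]
Let $V=\Psi-\E\Psi(X)$. Then $p=e^V/\E e^V$ with $\E e^V\ge1$, and $|e^V-1|\le m(\omega)|V|$.
Hence $\sd p^2\le\E(e^V-1)^2\le m(\omega)^2\sd\Psi^2$. Combine the two estimates and multiply by
$\theta=\eta\Lambda$.
\end{proof}

Writing a log-partition function as an integral over temperatures is classical, and it is used for
generalization bounds in \cite{MMP26}. Integrating by parts against a weight of finite Fisher
information is the device behind the van Trees inequality \cite{GL95}. Here the two are combined
to show that $p$ can only be far from constant if the partition functions vary considerably.

\subsection{Bounded differences}

In this subsection losses lie in $[0,1]$. The range $[0,b]$ follows by scaling. We begin with a
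scalar inequality, proved in Appendix \ref{app:scalar}.

\begin{lemma}\label{lem:scalar}
For $a>0$ and $s\in\R$
\[
\sinh(a)\left(|e^s-1|-(e^s+1)\tanh\frac a2\right)\le\frac{m(s)}2\,(s^2-a^2).
\]
\end{lemma}

The next lemma exhibits the negative term announced above. Its proof uses a cancellation which
also underlies the symmetrized-KL formula of Aminian et al.\ \cite{A21}.

\begin{lemma}\label{lem:local}
Let $f(h,y)=L(h)-h(y)$ and $\gamma=1/(1+2C+\omega)$. Then in every section and for all
$t\in[0,\Lambda]$
\[
2\sinh\frac C2\left(g_t-\tanh\frac C4\right)\le\langle p,\xi_t\rangle_\mu-\frac\gamma2\sd{\xi_t}^2 .
\]
\end{lemma}

\begin{proof}
Put $q(h,y)=e^{H_t(h,y)}/Z_t(y)$, $\bar q(h)=\E[p(X)q(h,X)]$ and $r(h,y)=p(y)q(h,y)/\bar q(h)$.
Let $\E_0$ be the expectation for independent $h\sim\bar q\,d\pi$ and $y\sim\mu$. Then
\begin{equation}\label{eq:marginals}
\E_0[r\mid h]=1,\qquad\E_0[r\mid y]=p(y),
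\end{equation}
and, as $0\le h\le1$,
\begin{equation}\label{eq:tv}
g_t=\E_0[(1-r)h(y)]\le\E_0(1-r)_+=\tfrac12\E_0|r-1| .
\end{equation}
For fixed $h$ the function $s=\ln r$ has oscillation at most $2C+\omega$ in $y$. By
(\ref{eq:marginals}) this implies $|s|\le2C+\omega$, so $m(s)\ge\gamma$.

Let $\kappa(h,y)$ be $H_t(h,y)$ minus the average of the essential supremum and the essential
infimum of $H_t(h,\cdot)$. With $a=C/2$ we have $|\kappa|\le a$ almost surely. Moreover
\[
\zeta:=s-\kappa=\xi_t(y)+j(h)
\]
for a bounded function $j$ of $h$ alone. Since $s^2-a^2\le s^2-\kappa^2=2s\zeta-\zeta^2$ and
$s\,m(s)=r-1$, Lemma \ref{lem:scalar} gives
\[
\sinh(a)\left(|r-1|-(r+1)\tanh\frac a2\right)\le(r-1)\zeta-\frac\gamma2\zeta^2 .
\]
Now apply $\E_0$. On the left use (\ref{eq:tv}) and $\E_0r=1$. On the right, (\ref{eq:marginals})
shows that $\E_0[(r-1)j]=0$ and $\E_0[(r-1)\xi_t]=\langle p,\xi_t\rangle_\mu$. Finally
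$\E_0[\zeta^2\mid h]\ge\sd{\xi_t}^2$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $Q$ have a Hamiltonian with differences bounded by $c$, and let all losses lie in $[0,1]$.

(i) For $\Lambda>0$ and $\theta=\Lambda/(8(1+2c+2\Lambda))$
\[
\ln\E_\X\E_{h\sim Q_\X}\left[e^{n\theta\Delta(h,\X)}\right]\le n\theta\tanh\frac{c+\Lambda}4 .
\]

(ii) With probability at least $1-\delta$
\[
\Delta(h,\X)\le\tanh\frac c4+\frac1{\cosh(c/4)}\sqrt{\frac{8(1+2c)\ln(1/\delta)}n}
+\frac{16\ln(1/\delta)}n .
\]

(iii) With probability at least $1-\delta$
\[
\Delta(h,\X)\le\tanh\frac c4+8\sqrt{\frac{\ln(1/\delta)}n}.
\]
\end{theorem}

\begin{proof}
(i) Take $f(h,y)=L(h)-h(y)$, so that $F=n\Delta$, and $\eta=1/(8(1+2C))$. Then
$\omega=C/(2(1+2C))\le1/4$ and $\omega/(1+2C)\le1/16$. With $\gamma$ as in Lemma \ref{lem:local}
and $m(1/4)<1.14$,
\[
\frac{\sqrt{40}\,\eta\,m(\omega)}\gamma
=\frac{\sqrt{40}}8\,m(\omega)\left(1+\frac\omega{1+2C}\right)<0.8\cdot1.14\cdot\frac{17}{16}<1 .
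\]
Complete the square in Lemma \ref{lem:local} and integrate against $w$. This gives
\[
4\gamma\sinh\frac C2\int w(t)\left(g_t-\tanh\frac C4\right)dt
\le\theta\sd p^2-\gamma^2\int w(t)\sd{\xi_t-p/\gamma}^2dt .
\]
The right side is nonpositive by Proposition \ref{prop:main} (ii) with $u=p/\gamma$. The claim
follows from Proposition \ref{prop:main} (i).

(ii) Put $\varepsilon=\ln(1/\delta)/n$. By (i), Markov's inequality and the concavity of $\tanh$ on
$[0,\infty)$, with probability at least $1-\delta$
\[
\Delta\le\tanh\frac{c+\Lambda}4+\frac\varepsilon\theta
\le\tanh\frac c4+\frac\Lambda{4\cosh^2(c/4)}+\frac{8(1+2c)\varepsilon}\Lambda+16\varepsilon .
\]
Choose $\Lambda=\cosh(c/4)\sqrt{32(1+2c)\varepsilon}$.

(iii) For real $x$ we have
$\cosh^2x\ge1+x^2+x^4/3\ge\frac{11}{12}+\frac43x^2\ge\frac29(1+8x)$. With $x=c/4$ this bounds the
last two terms in (ii) by $6\sqrt\varepsilon+16\varepsilon$, which is at most $8\sqrt\varepsilon$
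if $\sqrt\varepsilon\le1/8$. For larger $\varepsilon$ the claim holds because $\Delta\le1$.
\end{proof}

Jensen's inequality and $\Lambda\to0$ in (i) also give $\E\Delta\le\tanh(c/4)$. Replacing the
losses $h$ by $1-h$ gives the same bounds for $-\Delta$.

The number $\tanh(c/4)$ is the maximum of $u-\phi_c(u)$ on $[0,1]$. At the price of a logarithm,
the method yields the whole curve $\phi_c$. The proof is in Appendix \ref{app:odds}.

\begin{theorem}\label{thm:odds}
Under the assumptions of Theorem \ref{thm:main}, with probability at least $1-\delta$
\[
\frac{L(h)}{L(h)+e^c(1-L(h))}\le\hat L(h,\X)+12\sqrt{\frac{(1+c)\ln(n/\delta)}n}+\frac1n .
\]
\end{theorem}

For fixed $c$ and $\delta$ and $n\to\infty$ this implies $L\le e^c\hat L+o(1)$. Vanishing training
error thus forces vanishing test error, however large $c$ is. In the same limit Corollary 3.7 of
\cite{M24} gives $L\le\hat L+2c\sqrt{\hat L}+5c^2+o(1)$.

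\subsection{Subgaussian hypotheses}

For unbounded Hamiltonians we use a different argument. As in \cite{M24}, negative moments of $Z$
are controlled by Jensen's inequality. The improvement comes from taking a fractional moment of
the posterior probability of an event.

\begin{proposition}\label{prop:transfer}
Let $s>0$ and let $H(h,\X)$ be $s$-subgaussian for every $h$. Then $Q$ has the property
$T(M,\delta)$ with $M=\frac12\big(2s+\sqrt{2\ln(1/\delta)}\big)^2$. This holds for any law of $\X$,
without independence.
\end{proposition}

\begin{proof}
Absorbing $\exp(\E H(h,\X))$ into $\pi$, we may assume that each $H(h,\X)$ is centered. If $r>0$
and $0<\pi(S)<\infty$, then Jensen's inequality on $S$ gives
$\E Z^{-r}\le\pi(S)^{-r}e^{r^2s^2/2}$. As $Z$ is finite, this forces $\pi$ to be finite. We
normalize $\pi$ and obtain $\E Z^{-r}\le e^{r^2s^2/2}$.

Put $y=\sqrt{2\ln(1/\delta)}$ and $u=2s+y$. Let $B$ have probability at most $e^{-u^2/2}$ for each
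fixed $h$, and let $Z_B(\x)=\int1_B(h,\x)e^{H(h,\x)}d\pi(h)$. H\"older's inequality with exponent
$u/s$, applied for each $h$, gives
\[
\E Z_B\le\exp\left(\frac{us}2-\left(1-\frac su\right)\frac{u^2}2\right)=e^{-uy/2}.
\]
Let $a=y/(s+y)$, so that $a/(1-a)=y/s$. Since $Z_B\le Z$, H\"older's inequality bounds the joint
probability of $B$ by
\[
\E\frac{Z_B}Z\le\E\left[Z_B^aZ^{-a}\right]\le(\E Z_B)^a\left(\E Z^{-y/s}\right)^{1-a}
\le\exp\left(\frac{(s-u)y^2}{2(s+y)}\right)=\delta .\qedhere
\]
\end{proof}

By the martingale method \cite[Proposition 3.2]{M24}, $H(h,\X)$ is $\sqrt n\sigma$-subgaussian if
it is $\sigma$-subgaussian in each coordinate for all values of the others. It is
$\sqrt nc/2$-subgaussian if its differences are bounded by $c$. Applying Proposition
\ref{prop:transfer} to the subgaussian, Hoeffding and Bernstein tail bounds for a fixed $h$
\cite[Chapter 2]{BLM13} therefore proves the following.

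\begin{theorem}\label{thm:subgaussian}
(i) Let each $h(X)$ be $\rho(h)$-subgaussian, and let each $H(h,\cdot)$ be $\sigma$-subgaussian in
every coordinate for all values of the others. Then with probability at least $1-\delta$
\[
\Delta(h,\X)\le\rho(h)\left(2\sigma+\sqrt{\frac{2\ln(1/\delta)}n}\right).
\]
(ii) Under the assumptions of Theorem \ref{thm:main}, let $v(h)$ be the variance of $h(X)$ and
$a=c+\sqrt{2\ln(1/\delta)/n}$. Then each of the inequalities
\[
\Delta(h,\X)\le\frac a2\qquad\text{and}\qquad\Delta(h,\X)\le a\sqrt{v(h)}+\frac{a^2}6
\]
holds with probability at least $1-\delta$.
\end{theorem}

Theorem 3.8 of \cite{M24} states (i) either with $\sup_h\rho(h)$ in place of $\rho(h)$, or with the
larger factor $\sqrt{32}\sigma+\sqrt{4\ln(1/\delta)/n}$. Part (ii) improves the tail bounds in
Theorems 3.4 and 3.5 of that paper for all values of the parameters. Its first inequality is
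essentially (\ref{eq:privacy}) and is the one to use for very small $c$. Theorem \ref{thm:main} is
better whenever $c\ge30\sqrt{\ln(1/\delta)/n}$.

\section{Applications}\label{sec:applications}

\subsection{The Gibbs algorithm}\label{sec:gibbs}

Let $H=-\beta\hat L$ with losses in $[0,1]$. Then $c=\beta/n$, so for every prior and every data
distribution, with probability at least $1-\delta$,
\[
\Delta(h,\X)\le\tanh\frac\beta{4n}+8\sqrt{\frac{\ln(1/\delta)}n}.
\]
For $\beta=n=10^6$ and $\delta=0.01$ the right side is below $0.27$, while (\ref{eq:privacy})
exceeds $0.5$ and (\ref{eq:maurer}) exceeds $1$. Since $1-\tanh(c/4)\ge e^{-c/2}$, the bound stays
below one whenever $\beta<n\ln\big(n/(64\ln(1/\delta))\big)$.

A variant of randomized response shows that our leading terms cannot be improved.

\begin{proposition}\label{prop:example}
Fix $n$, $c>0$ and $\ell\in(0,1)$. Let $\mu$ be uniform on $\{1,\dots,J\}$, and let $\pi$ be uniform
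on the class $\cH$ of $\{0,1\}$-valued functions with exactly $\lceil\ell J\rceil$ ones. For the
Gibbs algorithm with $\beta=cn$, as $J\to\infty$, we have $L(h)\to\ell$, and $n\hat L(h,\X)$
converges in law to the binomial distribution with parameters $n$ and $\phi_c(\ell)$.
\end{proposition}

\begin{proof}
The sample points are distinct with probability tending to one. Under $\pi$, the values of $h$ at
$n$ distinct points converge to independent Bernoulli variables of mean $\ell$. The weight
$\prod_ke^{-ch(x_k)}$ preserves independence in this limit and divides the odds of each variable by
$e^c$.
\end{proof}

Thus every point of the curve in Theorem \ref{thm:odds} is attained in the limit. For
$\ell=1/(1+e^{-c/2})$ we have $\phi_c(\ell)=1-\ell$, and the limiting gap has mean $\tanh(c/4)$ and
standard deviation $1/(2\sqrt n\cosh(c/4))$. By the central limit theorem and Theorem
\ref{thm:main}, for fixed $c>0$ and $\delta<1/2$ the worst-case $(1-\delta)$-quantile of $\Delta$
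is therefore
\[
\tanh(c/4)+\Theta(n^{-1/2}).
\]

The factor $2$ of $\sigma$ in Theorem \ref{thm:subgaussian} (i) is also optimal. Let $\ell>1/2$ and
$o=\ln(\ell/(1-\ell))$. A Bernoulli variable of mean $u>1/2$ is subgaussian with squared parameter
$(2u-1)/(2\ln(u/(1-u)))$ \cite{KS98}, so in the example we may take $\rho^2=1/(2o)$ and
$\sigma=c\rho$. For $c=(1+\varepsilon)o$ with any $\varepsilon>0$ we get $2\rho\sigma=1+\varepsilon$,
while $\ell-\phi_c(\ell)\to1$ as $\ell\to1$.

Finally, Theorem \ref{thm:main} is not a consequence of $2c$-differential privacy. On the same
data space draw the values $h(y)\in\{0,1\}$ independently, with mean $\phi_{2c}(\ell)$ if $y$ occurs
in the sample and with mean $\ell$ otherwise. The likelihood ratio of these two Bernoulli laws
ranges over an interval which contains $1$ and whose endpoints have ratio $e^{2c}$. A replacement
adds at most one point to the sample and removes at most one, so this algorithm is $2c$-private.
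For $\ell=1/(1+e^{-c})$ and $J\gg n^2$ its gap concentrates at $\tanh(c/2)$.

\subsection{Randomization of stable algorithms}

Let $\cH$ be parametrized by $\R^d$ with Lebesgue measure $\pi$. Suppose that $A:\cX^n\to\R^d$
moves by at most $c_A$ in Euclidean norm when one example is replaced. If
$H(h,\x)=-G(h-A(\x))$ with $G$ Lipschitz, then Theorems \ref{thm:main} and \ref{thm:odds} apply with
$c=\Vert G\Vert_{\rm Lip}\,c_A$. Gaussian noise does not have bounded differences and needs a
separate argument, given in Appendix \ref{app:gauss}.

\begin{theorem}\label{thm:gauss}
Let $\epsilon,\sigma>0$ and $N=n\epsilon^2$.

(i) If $Q_\x=\mathcal N(A(\x),\sigma^2I)$ and $c_A\le\epsilon\sigma$, then $Q$ has the property
$T(M,\delta)$ with
\[
M=\tfrac38(1+2\epsilon^2)\big(N+\sqrt N\big)+\big(2+4\sqrt N\big)\ln(1/\delta).
\]
In particular, for losses in $[0,1]$, $\Delta\le\sqrt{M/(2n)}$ with probability at least $1-\delta$.

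(ii) For $n^{-1/2}\le u\le1/16$ there are a data distribution and an algorithm as in (i), with
losses in $\{0,1\}$, such that
\[
\Pr\{\Delta\ge u\}\ge\tfrac18\exp\left(-2200\,nu^2/\sqrt N\right).
\]
\end{theorem}

Theorem 4.1 of \cite{M24} requires $N\le1/12$, and we claim no improvement in that range. For large
$N$ the coefficient of $\ln(1/\delta)$ is of order $N$ both in the bound of Rivasplata et al.\
\cite{R18} on posterior averages and in the max-information bound of Lampert et al.\
\cite[Theorem 3]{L26}. Part (i) reduces this to order $\sqrt N$. The number $M$ also bounds the
$\delta$-approximate max-information: apply $T(M,\delta)$ and Markov's inequality to the event that
the density of $Q_\X$ at $h$ exceeds $e^M$ times its mean over samples. By (ii), with $u=1/16$, $N$
fixed and $n\to\infty$, every bound of the form $n\Delta^2\le a(N)+b(N)\ln(1/\delta)$ must have
$b(N)\ge\sqrt N/2200$.

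\subsection{PAC-Bayes bounds with data-dependent priors}

Rivasplata et al.\ \cite[Theorem 1 (ii)]{R20} show for measurable $F$ that, with probability at
least $1-\delta$ in $\X$, all probability measures $P$ on $\cH$ satisfy
\[
\E_{h\sim P}[F(h,\X)]\le KL(P,Q_\X)+\ln\E_\X\E_{h\sim Q_\X}\left[e^{F(h,\X)}\right]+\ln(1/\delta).
\]
Take $F=n\theta\Delta$, insert Theorem \ref{thm:main} (i), and repeat the proof of its parts (ii)
and (iii) with $\varepsilon=(K+\ln(1/\delta))/n$. This proves the following.

\begin{corollary}
Fix $K\ge0$. Under the assumptions of Theorem \ref{thm:main}, with probability at least $1-\delta$
in $\X$, every $P$ with $KL(P,Q_\X)\le K$ satisfies
\[
\E_{h\sim P}[\Delta(h,\X)]\le\tanh\frac c4+8\sqrt{\frac{K+\ln(1/\delta)}n}.
\]
\end{corollary}

\section{Conclusion and future directions}

Among Hamiltonians with differences bounded by $c$, the worst-case generalization gap is
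$\tanh(c/4)$ up to fluctuations of order $n^{-1/2}$, and the Gibbs algorithm is extremal. The
partition function doubles the privacy parameter, but it adds nothing to the leading term of the
gap.

The constants $8$ and $12$ in the deviation terms have not been optimized. We do not know whether
$\ln n$ can be removed from Theorem \ref{thm:odds}, or whether its deviation term can be made to
shrink with the training error. It would also be interesting to know how Theorem \ref{thm:gauss}
changes when several Gaussian randomizations are composed adaptively.

\begin{thebibliography}{99}

\bibitem{A21} G.~Aminian, Y.~Bu, L.~Toni, M.~Rodrigues and G.~Wornell. An exact characterization of
the generalization error for the Gibbs algorithm. \emph{NeurIPS}, 2021.

\bibitem{BLM13} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford
University Press, 2013.

\bibitem{BL76} H.~J.~Brascamp and E.~H.~Lieb. On extensions of the Brunn--Minkowski and
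Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an
application to the diffusion equation. \emph{J. Funct. Anal.} 22, 1976.

\bibitem{D15} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold and A.~Roth. Generalization in
adaptive data analysis and holdout reuse. \emph{NeurIPS}, 2015.

\bibitem{EGI21} A.~R.~Esposito, M.~Gastpar and I.~Issa. Generalization error bounds via R\'enyi-,
$f$-divergences and maximal leakage. \emph{IEEE Trans. Inform. Theory} 67, 2021.

\bibitem{GL95} R.~D.~Gill and B.~Y.~Levit. Applications of the van Trees inequality: a Bayesian
Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.

\bibitem{G75} L.~Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} 97, 1975.

\bibitem{J20} C.~Jung, K.~Ligett, S.~Neel, A.~Roth, S.~Sharifi-Malvajerdi and M.~Shenfeld. A new
analysis of differential privacy's generalization guarantees. \emph{ITCS}, 2020.

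\bibitem{KS98} M.~Kearns and L.~Saul. Large deviation methods for approximate probabilistic
inference. \emph{UAI}, 1998.

\bibitem{L26} C.~H.~Lampert, M.~Cairney-Leeming and H.~Zakerinia. From privacy to generalization:
linear max-information bounds for differentially private learning algorithms. arXiv:2605.26222,
2026.

\bibitem{M24} A.~Maurer. Generalization of Hamiltonian algorithms. arXiv:2405.14469, 2024.

\bibitem{M25} A.~Maurer. Generalization of the Gibbs algorithm with high probability at low
temperatures. arXiv:2502.11071, 2025.

\bibitem{MMP26} A.~Maurer, E.~Mirzaei and M.~Pontil. Generalization of Gibbs and Langevin Monte
Carlo algorithms in the interpolation regime. \emph{ICML}, 2026. arXiv:2510.06028.

\bibitem{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. \emph{FOCS},
2007.

\bibitem{R18} O.~Rivasplata, E.~Parrado-Hern\'andez, J.~Shawe-Taylor, S.~Sun and C.~Szepesv\'ari.
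PAC-Bayes bounds for stable algorithms with instance-dependent priors. \emph{NeurIPS}, 2018.

\bibitem{R20} O.~Rivasplata, I.~Kuzborskij, C.~Szepesv\'ari and J.~Shawe-Taylor. PAC-Bayes analysis
beyond the usual bounds. \emph{NeurIPS}, 2020.

\bibitem{S23} T.~Steinke, M.~Nasr and M.~Jagielski. Privacy auditing with one (1) training run.
\emph{NeurIPS}, 2023.

\bibitem{XR17} A.~Xu and M.~Raginsky. Information-theoretic analysis of generalization capability of
learning algorithms. \emph{NeurIPS}, 2017.

\end{thebibliography}

\appendix

\section{Remaining proofs of Section \ref{sec:main}}

\subsection{Proof of Lemma \ref{lem:scalar}}\label{app:scalar}

\begin{proof}
Replacing $s$ by $-s$ multiplies both sides by $e^{-s}$, so we may take $s=-u$ with $u\ge0$. Put
$x=u-a$. Since $\sinh(a)\tanh(a/2)=\cosh a-1$ and $e^x-1\ge x$, the left side equals
\[
(1-e^{-x})-e^{-u}(e^x-1)\le(1-e^{-u})x-(e^{-x}-1+x).
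\]
Since $u^2-a^2=2ux-x^2$, the right side equals $(1-e^{-u})x-m(-u)x^2/2$. Every $v$ between $0$ and
$x$ satisfies $v\le u$, and $m$ is increasing. Hence, for either sign of $x$,
\[
e^{-x}-1+x=\int_0^xv\,m(-v)\,dv\ge m(-u)\frac{x^2}2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:odds}}\label{app:odds}

We first treat classes in which all hypotheses have large expected loss.

\begin{lemma}\label{lem:level}
In addition to the assumptions of Theorem \ref{thm:main}, let $L(h)\ge\ell$ for all $h$, where
$0<\ell<1$. For $\Lambda>0$ put $C=c+\Lambda$, $\phi=\phi_C(\ell)$, $\eta=\phi(1-\phi)/(9(1+C))$ and
$\theta=\eta\Lambda$. Then
\[
\ln\E_\X\E_{h\sim Q_\X}\left[e^{-n\theta\hat L(h,\X)}\right]\le-n\theta\phi .
\]
\end{lemma}

\begin{proof}
We apply Proposition \ref{prop:main} with $f(h,y)=-h(y)$. Here $\omega\le\min(1,C)/8$. Put
\[
z=\ell+e^C(1-\ell),\qquad b=e^C/z,\qquad\lambda=b/z .
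\]
Then $1<z<e^C$ and $\phi=\ell/z$. From $e^C-z=\ell(e^C-1)$ we get
\begin{equation}\label{eq:tangent}
\lambda\ell-\phi=\frac{(b-1)^2}{e^C-1}.
\end{equation}

Fix a section and $t$. Let $\bar\pi$ be the probability measure proportional to
$\exp(\operatorname{ess\,inf}_yH_t(h,y))\,d\pi(h)$. Then $dQ^t_y=K(h,y)\,d\bar\pi(h)/\bar Z(y)$,
where $K$ and $\bar Z$ lie in $[1,e^C]$ almost everywhere and $\bar Z$ is a constant multiple of
$Z_t$. Define $r=pK/\bar Z$ and $\xi=\ln(zp/\bar Z)$. Thus $\xi-\xi_t$ is constant and
$|\xi|\le C+\omega\le9C/8$. Let $\chi(y)$ be the point of $[-\ln z,\ln b]$ nearest to $\xi(y)$, and
put $v=e^\chi/z$.

For almost every $y$, the function $r(\cdot,y)$ has $\bar\pi$-mean $p$ and takes values in
$[e^\xi/z,e^{C+\xi}/z]$. We claim that
\begin{equation}\label{eq:chord}
\int(\lambda-r)_+\,d\bar\pi\le\frac{(\lambda-v)(e^Cv-p)}{(e^C-1)v}
=\frac{b^2+p-b(e^\chi+pe^{-\chi})}{e^C-1}.
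\end{equation}
If $\chi=\xi$, then $\lambda\in[v,e^Cv]$, and we bound the convex function $(\lambda-\cdot)_+$ by its
chord on this interval. If $\xi>\ln b$, then $r\ge\lambda=v$ and both sides vanish. If
$\xi<-\ln z$, then $r\le\lambda=e^Cv$ and both sides equal $\lambda-p$. This proves the claim.

Since $L(h)\ge\ell$ and $0\le h\le1$,
\[
\lambda\ell+g_t\le\iint(\lambda-r)h(y)\,d\bar\pi\,d\mu\le\iint(\lambda-r)_+\,d\bar\pi\,d\mu .
\]
With (\ref{eq:tangent}), (\ref{eq:chord}) and $\E p=1$ this yields
\begin{equation}\label{eq:level}
\frac{e^C-1}b\,(g_t+\phi)\le-\E\left[e^\chi+pe^{-\chi}-1-p\right].
\end{equation}
Using $p\ge e^{-\omega}\ge7/8$ and $e^\chi+e^{-\chi}-2\ge\chi^2$, we have
\begin{align*}
e^\chi+pe^{-\chi}-1-p&=(e^\chi-1-\chi)+p(e^{-\chi}-1+\chi)-(p-1)\chi\\
&\ge\tfrac78\chi^2-(p-1)\chi\ \ge\ \tfrac7{16}\chi^2-\tfrac47(p-1)^2 .
\end{align*}
Next, $\ln z\ge1-1/z=(1-\phi)(1-e^{-C})$ and $\ln b\ge1-1/b=\ell(1-e^{-C})$. As $\ell\ge\phi$ and
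$1-e^{-C}\ge C/(1+C)$, both numbers are at least $9\eta C$. Hence
$|\chi|\ge\min(|\xi|,9\eta C)\ge8\eta|\xi|$, and so $\E\chi^2\ge64\eta^2\sd{\xi_t}^2$. Integrating
(\ref{eq:level}) against $w$ now gives
\[
\frac{e^C-1}b\int w(t)(g_t+\phi)\,dt\le\tfrac47\theta\sd p^2-28\eta^2\int w(t)\sd{\xi_t}^2dt .
\]
This is nonpositive by Proposition \ref{prop:main} (ii) with $u=0$, because
$\frac47\cdot40\,m(1/8)^2<27$. Proposition \ref{prop:main} (i) with $\tau=-\phi$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:odds}]
Let $d=\sqrt{18(2+c)\ln(n/\delta)/n}$. For $1\le j\le n-1$ define $\ell$ by $\phi_c(\ell)=j/n$, and
let $\cH_j=\{h:L(h)\ge\ell\}$. We show that
\begin{equation}\label{eq:onelevel}
\Pr\left\{h\in\cH_j,\ \hat L(h,\X)<j/n-2d\right\}\le\delta/n .
\end{equation}
This is trivial if $\pi(\cH_j)=0$ or $j/n\le2d$. Otherwise restrict $\pi$ to $\cH_j$. This replaces
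$Q_\x$ by $Q_\x(\cdot\mid\cH_j)$, which can only increase the probability in (\ref{eq:onelevel}), and
it makes Lemma \ref{lem:level} applicable. Choose $\Lambda$ so that
$\phi=\phi_{c+\Lambda}(\ell)=j/n-d$. Both $\phi$ and $1-\phi$ are at least $d$, whence
\[
\phi(1-\phi)\ge\frac d2\qquad\text{and}\qquad
\Lambda=\int_\phi^{\phi+d}\frac{du}{u(1-u)}\ge\frac d{2\phi(1-\phi)}.
\]
Therefore
\[
\frac1\theta=\frac{9(1+c)}{\Lambda\phi(1-\phi)}+\frac9{\phi(1-\phi)}\le\frac{18(2+c)}d .
\]
By the lemma and Markov's inequality, $\hat L\ge\phi-\ln(n/\delta)/(n\theta)\ge j/n-2d$ except with
probability $\delta/n$. This proves (\ref{eq:onelevel}).

Take a union bound over $j$. If $\phi_c(L(h))>1/n$, then $j/n\le\phi_c(L(h))\le(j+1)/n$ for some
$1\le j\le n-1$. So with probability at least $1-\delta$ we have
$\phi_c(L(h))\le\hat L(h,\X)+2d+1/n$. Finally $2d\le12\sqrt{(1+c)\ln(n/\delta)/n}$.
\end{proof}

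\section{Remaining proofs for Section \ref{sec:applications}}\label{app:gauss}

By rescaling we assume $\sigma=1$. We write $|\cdot|$ for the Euclidean norm, $\varphi$ for the
standard Gaussian density, and $\x_{-k}$ for $\x$ without its $k$-th coordinate.

\subsection{Proof of Theorem \ref{thm:gauss} (i)}

We use three classical results.

\begin{itemize}
\item[(a)] Subadditivity of entropy \cite[Chapter 4]{BLM13}. If $\nu\ll\mu^n$ is a probability
measure, then $KL(\nu,\mu^n)\le\sum_k\E_\nu KL(\nu(dx_k\mid\x_{-k}),\mu)$.

\item[(b)] The Gaussian logarithmic Sobolev inequality \cite{G75}, written for Lebesgue densities.
A smooth positive probability density $f$ on $\R^d$ with finite second moment satisfies
$-\int f\ln f\ge d-\ln\varphi(0)-\frac12\int f|\nabla\ln f|^2$.

\item[(c)] The Brascamp--Lieb inequality \cite{BL76}. A probability density proportional to
$e^{-V}$ with $\nabla^2V\succeq I$ has covariance at most $I$.
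\end{itemize}

The first step below is the bound through Sibson's $\alpha$-information of Esposito et al.\
\cite{EGI21}. The remaining steps estimate this information.

\begin{proof}
Let $\lambda=1/(1+4\sqrt N)$, $\alpha=1+\lambda$ and $q(h,\x)=\varphi(h-A(\x))$. Define
\[
U(h)=\frac1\alpha\ln\E\,q(h,\X)^\alpha,\qquad S=\int e^{U(h)}dh,\qquad
dR=S^{-1}q^\alpha e^{-\lambda U}\,dh\,d\mu^n .
\]
Then $R$ is a probability measure. Under $R$ the density of $h$ is $e^U/S$, and given $h$ the
$\mu^n$-density of $\x$ is $q^\alpha e^{-\alpha U}$. With $z=h-A(\x)$, differentiation gives
\begin{equation}\label{eq:U}
\nabla U=-\E_R[z\mid h],\qquad\nabla^2U=-I+\alpha\operatorname{Cov}_R(z\mid h).
\end{equation}
The range of $A$ has diameter at most $n\epsilon$. So all densities in $h$ have Gaussian tails,
which justifies the integrations by parts below and shows that the quantities
\[
K=\E_RKL\big(R(d\x\mid h),\mu^n\big)=\alpha\E_R[\ln q-U],\qquad W=\E_R|z+\nabla U|^2
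\]
are finite.

\emph{Step 1: reduction to $K$.} The relative entropy of $R$ with respect to the true joint law is
$\lambda K/\alpha-\ln S$, so $\ln S\le\lambda K/\alpha$. Suppose $B$ has probability at most $e^{-M}$
for each fixed $h$. By H\"older's inequality its joint probability is at most
\[
Se^{-\lambda M/\alpha}\le e^{\lambda(K-M)/\alpha}.
\]
Since $\alpha/\lambda=2+4\sqrt N$, it remains to show that $K\le\frac38(1+2\epsilon^2)(N+\sqrt N)$.

\emph{Step 2: $K$ controls $W$.} Let $J=\E_R|\nabla U|^2$. Integration by parts and (\ref{eq:U}) give
$J=-\E_R\operatorname{tr}\nabla^2U=d-\alpha W$. Also $\E_R|z|^2=J+W$. Applying (b) to $f=e^U/S$ we
obtain
\[
\frac K\alpha+\ln S=\E_R\ln q-\int f\ln f\ge-\frac{J+W}2+d-\frac J2=\left(\alpha-\frac12\right)W .
\]
By Step 1 the left side is at most $K$. Thus $W\le K/(\alpha-1/2)$.

\emph{Step 3: the law of $h$ given $\x$.} For $a\in\R^d$ let
\[
\Gamma(a)=\ln\int\varphi(h-a)^\alpha e^{-\lambda U(h)}dh,\qquad
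dR_a=\varphi(h-a)^\alpha e^{-\lambda U(h)-\Gamma(a)}dh .
\]
Under $R$ the law of $\x$ is proportional to $e^{\Gamma(A(\x))}\mu^n$, and the law of $h$ given $\x$
is $R_{A(\x)}$. By (\ref{eq:U}), $\alpha I+\lambda\nabla^2U\succeq I$, so (c) shows that $R_a$ has
covariance at most $I$. The $R_a$ form an exponential family with statistic $\alpha h$ and
log-partition function $\Gamma(a)+\alpha|a|^2/2$. The Hessian of this function therefore lies
between $0$ and $\alpha^2I$. Consequently
\begin{equation}\label{eq:family}
KL(R_a,R_{a'})\le\frac{\alpha^2}2|a-a'|^2,\qquad
\Gamma(a)-\Gamma(a')\le|\nabla\Gamma(a)|\,|a-a'|+\frac\alpha2|a-a'|^2 .
\end{equation}
Integration by parts gives $\E_R[\alpha z+\lambda\nabla U\mid\x]=0$. Hence
$\nabla\Gamma(A(\x))=\alpha\E_R[z\mid\x]=-\alpha\lambda\E_R[z+\nabla U\mid\x]$, and
\begin{equation}\label{eq:gradient}
\E_R|\nabla\Gamma(A(\x))|^2\le\alpha^2\lambda^2W .
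\end{equation}

\emph{Step 4: $W$ controls $K$.} Apply (a) for each $h$ and then the chain rule. With $I_R$ denoting
conditional mutual information under $R$,
\[
K\le\sum_{k=1}^n\Big(I_R(x_k;h\mid\x_{-k})+\E_RKL\big(R(dx_k\mid\x_{-k}),\mu\big)\Big).
\]
Let $\bar a=\E_R[A(\x)\mid\x_{-k}]$. A random vector with values in a set of diameter $\epsilon$ has
total variance at most $\epsilon^2/2$. By (\ref{eq:family}) the first term is therefore at most
$\E_RKL(R_{A(\x)},R_{\bar a})\le\alpha^2\epsilon^2/4$.

For the second term, let $p$ be a $\mu$-density with bounded logarithm and let $X'$ be an
independent copy of $X$. Since $\E\ln p(X)\le0$,
\[
KL(p\mu,\mu)\le\langle p,\ln p\rangle_\mu
=\E\left[(p(X)-p(X'))_+\ln\frac{p(X)}{p(X')}\right]
\le\E\left[p(X)\left(\ln\frac{p(X)}{p(X')}\right)_+^2\right].
\]
By (\ref{eq:family}) and (\ref{eq:gradient}) the second term is thus at most
\[
\E_R\left(\epsilon|\nabla\Gamma(A(\x))|+\alpha\epsilon^2/2\right)^2
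\le2\alpha^2\lambda^2\epsilon^2W+\alpha^2\epsilon^4/2 .
\]
Sum over $k$ and use Step 2, $\lambda^2N\le1/16$ and $\alpha^2/(\alpha-1/2)\le8/3$. This gives
\[
K\le\frac{\alpha^2N}4(1+2\epsilon^2)+2\alpha^2\lambda^2NW
\le\frac{\alpha^2N}4(1+2\epsilon^2)+\frac K3 .
\]
Since $\alpha^2N\le N+3\lambda N\le N+\sqrt N$, the required bound on $K$ follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss} (ii)}

The algorithm will report the best of many useless hypotheses, with a signal proportional to its
lead over the others.

\begin{proof}
Let $b$ and $G$ be the mass function and the distribution function of the binomial law with
parameters $n$ and $1/2$, and let $t=\lfloor n(1/2-u)\rfloor$. If $j\le n$ and $j-1\ge n(1/2-2u)$,
then $b(j-1)/b(j)=j/(n-j+1)\ge1-8u$. Note that $1\le1/(16u)\le un$. For integers $t<s\le n$ and
$1\le i\le1/(16u)$ we therefore have $b(s-i)\ge(1-8u)^ib(s)\ge b(s)/2$. There are at least
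$1/(32u)$ such $i$, so $G(s-1)\ge b(s)/(64u)$. It follows that
\begin{equation}\label{eq:binomial}
G(s)\le e^{64u}G(s-1)\qquad\text{for all integers }s>t .
\end{equation}
As $G(\lfloor n/2\rfloor)\ge1/2$, this implies $\ln(1/G(t))\le\ln2+64u(un+1)\le69nu^2$.

Put $D=\lfloor34u\sqrt n/\epsilon\rfloor$, so that $64uD\le2200nu^2/\sqrt N$. If $G(t+D)>1/2$, then
$G(t)\ge e^{-64uD}/2$, and a single fixed hypothesis with a fair Bernoulli loss proves the claim.
Otherwise let $J=1+\lfloor1/(2G(t+D))\rfloor$. Then $2\le J\le1/G(t+D)\le e^{69nu^2}$.

Let $\mu$ be uniform on $\{0,1\}^J$. A parameter $v\in\R^J$ represents the loss $y\mapsto y_j$, where
$j$ is the first index maximizing $v_j$. All expected losses equal $1/2$. Let $S_j$ be the sum of
the $j$-th coordinates of the sample points. The $S_j$ are independent with distribution function
$G$. With $e_j$ the standard basis vectors, define
\[
A(\x)=\frac\epsilon2\sum_{j=1}^J\Big(\min_{l\ne j}S_l-S_j\Big)_+e_j .
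\]
At most one coordinate of $A(\x)$ is nonzero. If $\x$ and $\x'$ differ in one example, then every
$S_l-S_j$ changes by at most $2$. This gives $|A(\x)-A(\x')|\le\epsilon$ if both vectors lie on a
common axis. If they are nonzero and lie on different axes $j$ and $l$, then
\[
|A(\x)-A(\x')|\le\frac\epsilon2\big((S_l-S_j)(\x)+(S_j-S_l)(\x')\big)\le\epsilon .
\]
Thus $c_A\le\epsilon$.

Consider the event that some $S_j$ is at most $t$ and all the others exceed $t+D$. By the choice of
$J$ and (\ref{eq:binomial}), its probability is
\[
J\,G(t)\,(1-G(t+D))^{J-1}\ge\frac{G(t)}{4G(t+D)}\ge\frac14e^{-64uD}.
\]
On this event $A(\x)=ae_j$ with $a\ge\epsilon(D+1)/2\ge17u\sqrt n$. The probability that the noise
lifts another coordinate to the level of the $j$-th is at most
$Je^{-a^2/4}\le e^{(69-289/4)nu^2}<1/2$. If this does not happen, the hypothesis $j$ is selected and
$\Delta=1/2-S_j/n\ge u$.
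\end{proof}

\section{Table of notation}\label{app:notation}

\begin{tabular}{l|l}
\hline
$L$, $\hat L$, $\Delta$ & expected loss, empirical loss, and their difference\\
$H$, $Z$, $Q$, $\pi$ & Hamiltonian, partition function, algorithm, reference measure\\
$c$ & bound on the differences of $H$\\
$H_t$, $Z_t$, $Q^t$ & the perturbation $H+tF$, its partition function and its algorithm\\
$\Lambda$, $\eta$, $w$ & range of $t$, amplitude of the weight, and the weight\\
$C$, $\theta$, $\omega$ & $c+\Lambda$, $\eta\Lambda$ and $4\eta C$\\
$\Psi$ & integral of $\E_{Q^t}F$ against $w$\\
$p$, $\xi_t$, $g_t$ & density proportional to $e^\Psi$, $\ln(p/Z_t)$, and mean of $f$, in a section\\
$\langle\cdot,\cdot\rangle_\mu$, $\sd{\cdot}$ & covariance and standard deviation under $\mu$\\
$\phi_c(u)$, $m(s)$ & $u/(u+e^c(1-u))$ and $(e^s-1)/s$\\
$T(M,\delta)$ & transfer property\\
$c_A$, $\epsilon$, $N$ & sensitivity of $A$, a bound on $c_A/\sigma$, and $n\epsilon^2$\\
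$KL(\nu,\nu')$ & relative entropy $\int\ln(d\nu/d\nu')\,d\nu$\\
\hline
\end{tabular}

\end{document}
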